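\documentclass[pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\ea}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A short proof of the entropy bounds for sparse
one-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Place $n$ independent uniform points on $[0,n]$ and link those that are closer than a constant $r>0$. Paton \emph{et al.}\ showed that, to leading order in $n$, the entropy of this graph is at most $n\log 4$ if its nodes are unlabeled, and lies between $(1-e^{-r})\,n\log n$ and $n\log n$ if they are labeled. Their lower bound goes through the automorphism group of the graph and a Poisson approximation. We derive it instead from one observation: a labeled graph can occur only if a fixed spanning forest of it occurs. Together with a standard binary code, this gives a self-contained proof of all three bounds, in a form that is explicit at finite $n$. We also show that for constant $r$ the labeled entropy equals $(1-e^{-r})\,n\log n+O(n)$, and that the unlabeled entropy is $o(n)$.
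\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A random network carries two kinds of information: its shape, and which name is attached to which node. The unlabeled entropy $S_U$ measures the first kind, and the labeled entropy $S_L$ measures both. Can the names account for nearly all of the total?

Paton, Hartle, Stepanyants, van der Hoorn, and Krioukov~\cite{paton} showed that they can. Their main result concerns random geometric graphs (RGGs) with $n$ uniform points on $[0,n]$ and a constant connection radius $r>0$, so that the limiting average degree is $\bar k=2r$. It says that, as $n\to\infty$,
\begin{equation}\label{eq:main}
\begin{gathered}
\frac{S_U}{n}\le \log 4+o(1),\\
1-e^{-\bar k/2}-o(1)\le\frac{S_L}{n\log n}\le 1+o(1).
\end{gathered}
\end{equation}
In particular, $S_U\ll S_L$. The bounds in~\cite{paton} are statements about leading terms, and we have written out the $o(1)$ corrections that are implicit there.

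The two upper bounds come from counting. In~\cite{paton} they rest on Hanlon's enumeration of unit interval graphs~\cite{hanlon}. Badiu and Coon~\cite{badiu} obtained them from the Catalan numbers, and also gave a code with two bits per node.

The lower bound is the substantial part, since it is what separates $S_L$ from $S_U$. Its derivation in~\cite{paton} starts from the identity $S_L=S_U+\log n!-\ea{\log|\mathrm{Aut}|}$~\cite{choi}. It then bounds the size of the automorphism group by $C!\prod_c s_c!$, where $C$ is the number of components and $s_c$ are their sizes. Next, it replaces the points by a Poisson process to approximate the distributions of $C$ and $s_c$. Finally, it extracts the leading term using Stirling's formula and an estimate of $\ea{C\log C}$. We know of no other proof for this model. The more recent lower bounds of Vippathalla, Coon, and Badiu~\cite{vippathalla}, based on differential entropy and order statistics, concern dense graphs, with $r$ proportional to $n$ in our units.

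Here we show that none of these steps is needed. We bound the probability of each labeled graph directly, by keeping only the edges of a spanning forest. The logarithm of this bound is linear in $C$, so the only quantity left to compute is the mean of $C$, which is an elementary integral. The unlabeled graph and its symmetries never enter the lower bound.

Passing to a spanning tree is a familiar device in counting small connected subgraphs of RGGs~\cite[Ch.~3]{penrose}, and Aldous and Ross~\cite[Lemma~2]{aldous} used spanning forests to bound the entropy of vertex names from above. Our contribution is to apply the device to the whole RGG, and to observe that it loses nothing in the leading term of the entropy.

Section~\ref{sec:RGG} contains the entire proof of~\eqref{eq:main}. Section~\ref{sec:tight}, which that proof does not use, improves both upper bounds and closes the gap in~\eqref{eq:main} for $S_L$. Table~\ref{tab:summary} collects the results, and Section~\ref{sec:conclusion} comments on their scope.

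\begin{table}[b]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Section~\ref{sec:RGG} & Section~\ref{sec:tight}\\ \hline
$S_U$ & $\le n\log4$ & $o(n)$\\ \hline
$S_L$ & $\le n\log(4n)$ & $(1-e^{-r})\,n\log n$\\
 & $\ge(1-e^{-r})(n-1)\log\frac{n}{2r}$ & $\quad+\,O(n)$\\ \hline
\end{tabular}
\caption{Entropy of one-dimensional RGGs. The inequalities hold for all $n\ge 2r$. The asymptotic forms hold for constant $r>0$ and $n\to\infty$.}
\label{tab:summary}
\end{table}

\medskip
\noindent{\bfseries Notations and conventions.} Logarithms are natural, $\ea{\cdot}$ is the expectation, and $a_n\ll b_n$ means $a_n/b_n\to0$. Implied constants may depend on $r$. We use the fact that a random variable with at most $K$ values has entropy at most $\log K$. In Section~\ref{sec:tight} we also use the chain rule for entropy and its consequence, subadditivity~\cite{cover}.

\section{Random geometric graphs}\label{sec:RGG}

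Let $r>0$, and let $n\ge 2r$ be an integer. The labeled RGG is obtained by
\begin{enumerate}
\item giving nodes $i=1,\ldots,n$ independent coordinates $x_i$, uniform on $[0,n]$, and
\item joining distinct nodes $i,j$ whenever $|x_i-x_j|<r$.
\end{enumerate}
If $P(G)$ is the probability that the outcome is the labeled graph $G$, then $S_L=\ea{-\log P(G)}$. The unlabeled entropy $S_U$ is the entropy of the isomorphism class of the outcome.

\subsection{An upper bound on the unlabeled entropy}\label{sec:word}

We use the classical encoding of unit intervals by Dyck words, cf.~\cite[Exercise~6.19]{stanley} and~\cite{badiu}. The $2n$ numbers $x_i$ and $x_i+r$ are almost surely distinct. Read them in increasing order, writing $0$ for each $x_i$ and $1$ for each $x_i+r$. Call the result the \emph{word} of the configuration.

The $j$th $0$ and the $j$th $1$ both belong to the $j$th node from the left. For $j<l$, the $j$th and $l$th nodes are therefore linked exactly when the $l$th $0$ precedes the $j$th $1$. So the word determines the graph on the left-to-right positions, and hence the unlabeled graph. There are at most $2^{2n}$ words, so
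\begin{equation}\label{eq:SU}
S_U\le n\log4.
\end{equation}

\subsection{An upper bound on the labeled entropy}

The word and the left-to-right list of labels together determine the labeled graph. Thus
\begin{equation}\label{eq:SLupper}
S_L\le\log(4^n\,n!)\le n\log(4n).
\end{equation}

\subsection{A lower bound on the labeled entropy}

Fix a labeled graph $G$ with $C(G)$ components, and choose a rooted spanning tree in each component. This choice depends on $G$ only, and is made before any coordinates are drawn. For the outcome to be $G$, each of the $n-C(G)$ nonroot nodes must fall within distance $r$ of its parent.

Draw the coordinates one at a time, parents before children. Whatever the earlier coordinates are, a nonroot node falls within distance $r$ of its parent with probability at most $2r/n$. Therefore
\begin{equation}\label{eq:forest}
P(G)\le\left(\frac{2r}{n}\right)^{n-C(G)}.
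\end{equation}
Taking $-\log$ and averaging gives
\begin{equation}\label{eq:SLC}
S_L\ge\bigl(n-\ea{C}\bigr)\log\frac{n}{2r}.
\end{equation}

To find $\ea{C}$, count components by their leftmost nodes. A node at $x$ is leftmost in its component exactly when the other $n-1$ nodes all avoid $(x-r,x)$. Indeed, a node in this interval would be its neighbor, and if there is none, then no edge joins $[0,x)$ to $[x,n]$. Each of the $n$ nodes has density $1/n$, so
\begin{align}
\ea{C}&=\int_0^n\left(1-\frac{\min(x,r)}{n}\right)^{n-1}dx\nonumber\\
&=1+(n-1)\left(1-\frac rn\right)^{n}.\label{eq:C}
\end{align}
Since $(1-r/n)^n\le e^{-r}$ and $n\ge2r$, inequality~\eqref{eq:SLC} yields
\begin{equation}\label{eq:SLlower}
S_L\ge(1-e^{-r})(n-1)\log\frac{n}{2r}.
\end{equation}

For constant $r=\bar k/2$, the bounds \eqref{eq:SU}, \eqref{eq:SLupper}, and~\eqref{eq:SLlower} give~\eqref{eq:main}, and with it $S_U\ll S_L$. The proof is complete.

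\section{Tightness of the bounds}\label{sec:tight}

The word records the order of the components along the line, which the graph itself does not remember. Discarding this order improves both upper bounds.

\subsection{The leading term of the labeled entropy}

For each $G$ with $P(G)>0$, fix a configuration that realizes it and has all $x_i$ and $x_i+r$ distinct. Call the leftmost node of a component its \emph{head}. Translate the components along the real line so that they are more than $r$ apart and the labels of their heads increase from left to right. The graph is still $G$. Let $W(G)$ be the word of the new configuration.

By Section~\ref{sec:word}, $W(G)$ determines $C(G)$ and the positions of the heads. If we also know the labels at the other $n-C(G)$ positions, then we know $G$, because the unused labels go to the heads in increasing order. Hence at most $n^{n-C(G)}$ graphs share the word $W(G)$. Since $W(G)$ has at most $4^n$ values, the chain rule gives
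\begin{equation}\label{eq:SLsharp}
S_L\le n\log4+\bigl(n-\ea{C}\bigr)\log n.
\end{equation}

For constant $r$, this differs from~\eqref{eq:SLC} by $O(n)$, and~\eqref{eq:C} gives $\ea{C}=e^{-r}n+O(1)$. We conclude that
\begin{equation}\label{eq:SLexact}
S_L=(1-e^{-\bar k/2})\,n\log n+O(n).
\end{equation}
In particular, $S_L\le n\log n$ holds without any correction term once $n$ is large enough.

\subsection{Sublinearity of the unlabeled entropy}

Keep $r$ constant and fix an integer $\ell\ge1$. Call a component \emph{large} if it has more than $2\ell$ nodes, and let $N$ be the number of nodes in large components. By Section~\ref{sec:word}, the other components fall into at most $4+4^2+\cdots+4^{2\ell}<4^{2\ell+1}$ isomorphism types. The unlabeled graph is determined by the number of components of each of these types, by $N$, and by the word of length $2N$ formed by the nodes in large components. All of these numbers lie in $\{0,\ldots,n\}$, so
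\begin{equation}\label{eq:SUsplit}
S_U\le4^{2\ell+1}\log(n+1)+\ea{N}\log4.
\end{equation}

To bound $\ea{N}$, let $n>\ell r$ and consider the $n-1$ gaps between consecutive points. Any $j\le\ell$ prescribed gaps are all at least $r$ with probability $(1-jr/n)^n$. This classical property of uniform spacings (see, e.g.,~\cite{pyke}) holds because shortening each of these gaps by $r$ is a volume-preserving bijection onto the ordered configurations in $[0,n-jr]$. By inclusion--exclusion, any $\ell$ prescribed gaps are all shorter than $r$ with probability
\begin{equation}
q_n=\sum_{j=0}^{\ell}(-1)^j\binom{\ell}{j}\left(1-\frac{jr}{n}\right)^n\to(1-e^{-r})^{\ell}.
\end{equation}
A node in a large component has $\ell$ consecutive gaps shorter than $r$ immediately to its left or immediately to its right. Summing over the $n$ positions gives $\ea{N}\le2nq_n$. By~\eqref{eq:SUsplit}, $\limsup_n S_U/n\le2(1-e^{-r})^\ell\log4$. Letting $\ell\to\infty$, we obtain
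\begin{equation}
S_U=o(n).
\end{equation}

\section{Conclusions}\label{sec:conclusion}

The dominance of labeled over unlabeled entropy in sparse one-dimensional RGGs, found in~\cite{paton}, follows from two elementary facts. The unlabeled graph fits in $2n$ bits, whereas every edge of a spanning forest contributes at least $\log(n/\bar k)$ to $-\log P(G)$. By~\eqref{eq:SLexact}, this contribution is the whole leading term of $S_L$ at constant $\bar k$. The prefactor $1-e^{-\bar k/2}$ is the limiting mean number of forest edges per node.

The forest bound~\eqref{eq:forest} uses nothing about the line. Suppose that nodes have independent coordinates in any metric space, and that each falls in any given ball of radius $r$ with probability at most $q$. Then the same argument gives $S_L\ge(n-\ea{C})\log(1/q)$. Our upper bounds and the evaluation of $\ea{C}$ do use the left-to-right order, and we claim them in one dimension only.

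\end{document}
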